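# OPTIMAL DATA SELECTION FOR CONTINUAL LINEAR REGRESSION: A SHARP LIMIT ON CURRICULA OF ANY LENGTH AT HIGH RANK AND HIGH RETENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing which new-task examples to train on can reduce forgetting. Existing analyses evaluate particular scoring rules and do not say what the best use of the data would achieve. We answer this question for a two-task linear model with isotropic Gaussian inputs in dimension $d$. We assume that the tasks have high rank, as they do with many outputs, and that forgetting must stay below a small constant fraction of its value under full training. A selector who knows both tasks may choose, order and repeat examples from a pool of size $n$ for arbitrarily many SGD steps, with step sizes bounded away from the stability limit. We prove that no such curriculum improves on the trade-off of uniform sampling by more than $O(\sqrt{\log n/d})$, so a constant improvement needs an exponentially large pool. For $\log d\ll\log n\ll d$ we determine the optimal improvement, including its constant. It is attained by thresholding one fixed score and running gradient flow. In the block model of shared and task-specific features, that score is normalized feature novelty. The step-size restriction is necessary: at the stability limit, $d$ examples suffice to approximate the ideal update.

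## 1 INTRODUCTION

A learner that moves to a new task can protect an old one by changing its update rule or by changing its data. The second option needs no replay buffer and no modified optimizer. Its value depends on how far the choice of data can steer training.

Anonymous (2026) studies this question in a linear teacher-student model with shared and task-specific features. That work compares two scores, feature novelty and residual error, and finds when each improves on uniform sampling. The improvements shrink with the latent dimension, although an ideal update could learn every task-specific direction with no forgetting. The weakness might lie in those two scores, in scoring examples one at a time, or in fixing the selection before training starts.

We remove all three restrictions. Our selector sees the whole pool and both tasks, and prescribes any finite sequence of SGD steps. The length is the main difficulty. Counting arguments control short curricula, but a long one can revisit examples in an unlimited number of ways.

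We show that this freedom gives nothing to leading order, provided that the tasks have high rank, little forgetting is allowed, and the step sizes stay uniformly below the stability limit. The advantage over uniform sampling is then $O(\sqrt{\log n/d})$. For pools between polynomial and exponential size, we find its optimal value and a simple rule that attains it. In particular, a curriculum drawn from a subexponential pool that forgets almost nothing also learns almost nothing.

We further bound reweighting and curricula of moderate length at every level of retention, and show that the main theorem fails at the stability limit.

## 2 Related Work

**Data selection in continual learning.** We use the model of Anonymous (2026), which builds on Hiratani (2024). Their analysis concerns two fixed scores in the infinite-sample limit, whereas we optimize over all curricula on a finite pool. Our optimal score subtracts a gradient-interference term from the residual error. Related criteria are used by Yoon et al. (2021) and Sun et al. (2022), so the contribution is the proof of optimality and not the form of the score.

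**Limits of selection and ordering.** Selection for a single objective has been studied asymptotically (Kolossov et al., 2023), in the worst case (Hanneke et al., 2025), and under limited validation data (Inane et al., 2026). The last of these limits what a selector can identify, while ours applies to a selector that knows everything. Data order can accelerate or disrupt SGD (Liu et al., 2017; Shumailov et al., 2021), and repetition changes what greedy task orderings achieve (Tsipory et al., 2025). We know of no earlier bound on the learning-retention trade-off that covers all orders and all lengths.

**Products of projections.** SGD on noiseless linear regression multiplies relaxed projections, a view brought to continual learning by Evron et al. (2022). Long products can move a vector far while barely shortening it (Kopecká & Paszkiewicz, 2017), and general bounds on their path length depend on the family of subspaces (Güntürk & Thao, 2019). We need estimates that are uniform in the dimension. Our proof borrows the energy inequality for the LMS filter (Hassibi et al., 1996), random sparsification in the style of Maurey, and the dyadic decomposition of Rademacher and Menshov.

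## 3 Set-up

**Two-task model.** A latent $\boldsymbol s\sim\mathcal N(0,I_d)$ gives task $\mu\in\{1,2\}$ the input $\boldsymbol x=A_\mu\boldsymbol s$ and the target $B_\mu\boldsymbol s\in\mathbb R^{N_y}$. The student starts from $W_1$ with $W_1A_1=B_1$, and its task-2 error matrix is $\mathcal E=B_2-W_1A_2$. We assume $A_2^\top A_2=\gamma^{-1}I_d$, which is the leading-order approximation of Anonymous (2026).

Training on task 2 produces $W=W_1+\gamma\mathcal E(I-M)A_2^\top$ for some $d\times d$ matrix $M$. The population losses, per output, are

$$\mathcal L_1=\tfrac1d\|\Sigma^{1/2}(I-M)H^{1/2}\|_F^2,\qquad \mathcal L_2=\tfrac1d\|\Sigma^{1/2}M\|_F^2, \tag{1}$$

where $\Sigma=(d/N_y)\mathcal E^\top\mathcal E$ and $H=\gamma^2A_2^\top A_1A_1^\top A_2$. The *block model* of Anonymous (2026) has two equal blocks, shared and task-specific, with $\Sigma=\mathrm{diag}(\eta_sI,I)$ and $H=\mathrm{diag}(\rho_a^2I,0)$. We allow general $\Sigma$ and $H$.

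**Curricula.** The pool consists of $n$ independent task-2 examples, drawn independently of the tasks. Their directions $u_i=\boldsymbol s_i/\|\boldsymbol s_i\|$ are uniform on the sphere. An SGD step on example $i$ with learning rate $\alpha$ multiplies $M$ on the right by $I-\omega u_iu_i^\top$, where $\omega=\alpha\|\boldsymbol x_i\|^2$. The value $\omega=1$ fits the example exactly, and $\omega=2$ is the stability limit. A *curriculum* is any finite product

$$M=\prod_t\big(I-\omega_tu_{i_t}u_{i_t}^\top\big),\qquad 0\le\omega_t\le\bar\omega. \tag{2}$$

Its indices, step sizes and length may depend on the pool and on both tasks. The *mass* of example $i$ is $m_i=\sum_{t:i_t=i}\omega_t$. Gradient flow on a weighted pool is a limit of curricula.

**Advantage over uniform sampling.** Let $\ell_1=\mathrm{tr}(\Sigma H)/d>0$ be the forgetting under full training, and let $\ell_2=\mathrm{tr}(\Sigma)/d$ be the initial task-2 loss. Uniform sampling with infinite data gives $M=(1-p)I$, so $\mathcal L_1=p^2\ell_1$ and $\mathcal L_2=(1-p)^2\ell_2$. We measure the distance beyond this curve by

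$$\mathcal A(M)=1-\sqrt{\mathcal L_1/\ell_1}-\sqrt{\mathcal L_2/\ell_2}. \tag{3}$$

When $\mathcal L_1=p^2\ell_1$, the retention gap at matched task-2 loss is $G=\ell_1\mathcal A(2p+\mathcal A)$.

**High rank.** Rescaling $\Sigma$ or $H$ does not change $\mathcal A$. Our main assumption is that, for a constant $\beta>0$,

$$\|\Sigma\|,\|H\|\le1,\quad\text{one of them is }\succeq\beta I,\quad\text{and the other has trace}\ge\beta d. \tag{R}$$

After rescaling, the block model satisfies (R) whenever $\rho_a,\eta_s>0$.

**A score.** Define the traceless matrix $T$ and the score $\sigma_*$ by

$$T=\Sigma/\ell_2-H\Sigma/\ell_1,\qquad \sigma_*(u)=u^\top Tu. \tag{4}$$

The first term of $\sigma_*$ is the normalized residual error. The second measures the alignment of the example's update with the task-1 gradient along the uniform curve. Write $T_{\rm sym}=(T+T^\top)/2$.

## 4 Theory: curricula of any length

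**The optimal advantage.** Let $\psi(p)=(1-p)\log\frac1{1-p}$.

**Theorem 1** (Optimal curriculum at high retention)**.** *Assume (R) and $\bar\omega<2$. There are $p_0\in(0,\frac12]$ and $C$, depending only on $\beta$ and $\bar\omega$, with the following properties.*

*(i) For $d\ge3$ and $n\ge2$, with probability at least $1-Ce^{-d}$, every curriculum with $\mathcal L_1\le p_0^2\ell_1$ satisfies*

$$\mathcal A(M)\le C\sqrt{\log n/d}.$$

*(ii) Fix $p\in(0,p_0]$ and let $d\to\infty$ with $\log d\ll\log n\ll d$. Then the supremum over all curricula satisfies*

$$\sup_{\mathcal L_1\le p^2\ell_1}\mathcal A(M)=2\psi(p)\,\frac{\|T_{\rm sym}\|_F\sqrt{\log n}}{d}+o_{\mathbb P}\Big(\sqrt{\log n/d}\Big). \tag{5}$$

The lower bound in (5) uses neither joint selection nor a designed order.

**Proposition 1** (A fixed score attains the bound)**.** *Assume (R), fix $p\in(0,1)$, and let $d\to\infty$ with $n\ge d^5$ and $\log n=o(d)$. Keep the examples whose score $\sigma_*$ exceeds a suitable threshold, and run gradient flow on their normalized inputs for a suitable time. With probability tending to one, $\mathcal L_1<p^2\ell_1$ and*

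$$\mathcal A\ge2\psi(p)\,\frac{\|T_{\rm sym}\|_F\sqrt{\log(n/d^4)}}{d}-o\Big(\sqrt{\log n/d}\Big).$$

**Normalized novelty is optimal in the block model.** There $T=\frac2{1+\eta_s}\mathrm{diag}(-I,I)$, so $\sigma_*$ decreases with the squared norm $\|u_{\rm sh}\|^2$ of the shared component. Novelty divided by the squared input norm equals $1-\rho_a^2\|u_{\rm sh}\|^2$, and therefore ranks examples exactly as $\sigma_*$ does. Under the hypotheses of Theorem 1(ii), this label-free rule is optimal among all curricula to leading order. The best retention gap at forgetting level $p^2\ell_1$ is

$$G=(4+o_{\mathbb P}(1))\,\frac{\rho_a^2\eta_s}{1+\eta_s}\;p\,\psi(p)\sqrt{\frac{\log n}{d}}. \tag{6}$$

**Learning without forgetting needs an exponential pool.** The ideal update $M=\mathrm{diag}(I,0)$ has $\mathcal L_1=0$ and removes the fraction $1/(1+\eta_s)$ of the task-2 loss. By Theorem 1(i), when $\log n=o(d)$, every curriculum with $\mathcal L_1=o(1)$ removes only an $o(1)$ fraction.

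**Repetition costs more than it gains.** The proof bounds $\mathcal A$ by a linear functional of $M$, which we call the steering, minus a penalty for the distance from $M$ to the scalar matrices. The penalty's weight grows as the allowed forgetting shrinks. Short curricula have little steering, by concentration.

For long curricula, let $S$ be the set of heavily trained examples. The main step (Lemma 4) shows that all visits to $S$, however many and however interleaved, change the steering by an amount essentially linear in $|S|$. These visits also create a penalty linear in $|S|$ (Lemma 6). At high retention the penalty dominates. Appendix A gives the details, and Appendix B derives the constant.

## 5 Extension to the whole trade-off and to the stability limit

**Reweighting and short curricula are limited at every retention level.** The next result does not require (R).

**Proposition 2.** *Let $n\ge d\ge3$. With probability at least $1-Ce^{-d}$, for an absolute constant $C$, the following hold.*

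*(a) For all weights $w_i\ge0$ and all $\lambda>0$, the minimizer of $\sum_iw_i\|W\boldsymbol x_i-B_2\boldsymbol s_i\|^2+\lambda\|W-W_1\|_F^2$ satisfies*

$$\mathcal A\le C\,\frac{\|T\|_F}{d}\sqrt{\log(en/d)}.$$

*(b) Every curriculum with $\bar\omega\le2$ and total mass $N$ satisfies*

$$\mathcal A\le C\,\frac{\|T\|_F}{d}\sqrt{1+N\log n/d}.$$

Under (R), $\|T\|_F/d=O(d^{-1/2})$. Thus no subset or weighting of a subexponential pool gives a constant advantage anywhere on the curve. Neither does any curriculum of mass $o(d^2/\log n)$.

**The step-size restriction cannot be dropped.**

**Proposition 3.** *If $\bar\omega=2$ and $n\ge d\ge2$, then almost surely every matrix with $\|M\|\le1$ is a limit of curricula.*

At the stability limit, ordering $d$ examples therefore approximates the ideal update. Both propositions are proved in Appendix C.

## 6 Discussion

At high rank and high retention, the small effects found by Anonymous (2026) reflect a limit of data selection itself. Thresholding a fixed score already achieves the optimum to leading order for pools between polynomial and exponential size. With a subexponential Gaussian pool, a constant improvement in this regime requires a change to the learner, such as replay or gradient projection.

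**Limitations.** The constant $p_0$ is small and we have not optimized it. We do not determine whether very long curricula help when more forgetting is allowed, or when (R) fails. For polynomial pools with $n\ge d^5$, our bounds in the block model agree in order but not in the constant. The analysis assumes fixed features, isotropic Gaussian latents and noiseless targets. The baseline is uniform sampling with infinite data.

## A Derivation of the bound for all curricula

### A.1 Conventions and concentration facts

Appendices A and B assume (R). Without loss of generality $1\le\bar\omega<2$, and we set $\nu=2-\bar\omega$. Constants $C,c>0$ depend only on $\beta$ and $\bar\omega$. The norms $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms.

We write a curriculum as $\prod_t(I-v_tv_t^\top)$ with $v_t=\sqrt{\omega_t}u_{i_t}$. The products before and after step $t$ are $M_{<t}$ and $M_{>t}$. For a set $S$ of examples, $Q=Q_S$ projects onto their span and $Q^\perp=I-Q$. Almost surely any $d$ examples are linearly independent.

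The *steering* is $\Gamma(M)=-\mathrm{tr}(TM)$. It is linear and $\Gamma(I)=0$. By (R), $\beta^2\le\ell_1\le1$ and $\|T\|\le2/\beta^2$.

**Concentration.** Let $F$ be $L$-Lipschitz on $SO(d)$ with the Frobenius metric, or on a product of unit spheres in $\mathbb R^d$ with the $\ell^2$ geodesic metric. Then $\Pr(|F-\mathbb EF|>t)\le2e^{-cdt^2/L^2}$ (Ledoux, 2001; Meckes, 2019). Hence, for a family of $e^h$ such functions, with probability at least $1-e^{-d-h}$,

$$|F-\mathbb EF|\le CL\sqrt{1+h/d}\quad\text{for every member}. \tag{7}$$

When $h$ grows linearly with a length parameter $k$, we sum the failure probabilities over $k$.

**Rotation.** The pool has the same law as $(Uu_i)_i$ for an independent Haar matrix $U\in SO(d)$. Given the unrotated pool, a matrix built from specified examples has the form $UXU^\top$ with $X$ fixed. Since $\mathrm{tr}\,T=0$, the function $\Gamma(UXU^\top)$ has mean zero. Its Lipschitz constant is at most $2\min(\|T\|\|X\|_F,\|T\|_F\|X\|)$.

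**Quadratic forms.** Let $u$ be uniform on the sphere, $X$ symmetric and traceless, and $P$ a projector of rank $r$. For $2|\lambda|\|X\|<d$,

$$\log\mathbb Ee^{\lambda u^\top Xu}\le\frac{\lambda^2\|X\|_F^2}{d(d-2|\lambda|\|X\|)},\qquad \mathbb Ee^{d\|Pu\|^2/4}\le2^{r/2}. \tag{8}$$

Both follow from the Gaussian case by Jensen's inequality, because a standard Gaussian $\xi$ satisfies $\mathbb E[\xi\xi^\top\mid\xi/\|\xi\|=u]=d\,uu^\top$.

**Thinning.** Suppose the step sizes are at most $\theta$. Keep step $t$ independently with probability $\omega_t/\theta$, and give every kept step the size $\theta$. The result $\tilde M$ satisfies $\tilde{\mathbb E}\tilde M=M$, where $\tilde{\mathbb E}$ averages over the thinning. Unless stated otherwise, $\theta=\bar\omega$. If the total mass is at most $d$, a Chernoff bound shows that more than $8d$ steps are kept with probability at most $2^{-8d}$.

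**Lemma 1** (Energy estimates)**.** *Let $\|v_t\|^2\le\bar\omega$ for all $t$.*

*(a) The matrix with columns $M_{<t}v_t$ has operator norm at most $\nu^{-1/2}$, even if arbitrary contractions are inserted between the steps. The same holds for the columns $M_{>t}^\top v_t$.*

*(b) If $X_1=0$ and $X_{t+1}=X_t(I-v_tv_t^\top)-b_tv_t^\top$, then*

$$\sup_t\|X_t\|_F^2\le\nu^{-1}\sum_t\|b_t\|^2,\qquad\sum_t\|X_tv_t\|^2\le9\nu^{-2}\sum_t\|b_t\|^2.$$

*(c) If $M'$ is obtained by deleting steps of total mass $\mu$, then $\|M-M'\|_F^2\le\mu/\nu$. For any matrix $Z$, $\|Z(M-I)\|_F^2\le\nu^{-1}\sum_t\|Zv_t\|^2$.*

*(d) If all $m_i\le m$, then $M$ is a $2\sqrt{m/\nu}$-Lipschitz function of the pool in Frobenius norm.*

*Proof.* (a) A step reduces the squared norm of a row vector $z$ by $(2-\|v_t\|^2)(zv_t)^2\ge\nu(zv_t)^2$. Sum over the steps, and transpose for the second claim.

(b) With $h_t=X_tv_t+b_t$, expanding the square gives

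$$\|X_{t+1}\|_F^2\le\|X_t\|_F^2-\nu\|h_t\|^2+2\langle b_t,h_t\rangle.$$

The increment is at most $\|b_t\|^2/\nu$. Summing and using Cauchy–Schwarz also gives $\sum\|h_t\|^2\le4\nu^{-2}\sum\|b_t\|^2$, which implies the second bound.

(c) Apply (b) to $M_{<t}-M'_{<t}$, with $b_t=M'_{<t}v_t$ on deleted steps and $b_t=0$ otherwise. Then apply it to $Z(M_{<t}-I)$, with $b_t=Zv_t$.

(d) The derivative is $-\sum_tM_{<t}(\dot v_tv_t^\top+v_t\dot v_t^\top)M_{>t}$. By (a), each of its two sums has squared Frobenius norm at most $\nu^{-1}\sum_t\|\dot v_t\|^2\le(m/\nu)\sum_i\|\dot u_i\|^2$. □

### A.2 Steering and noise

Put $\zeta=\mathrm{tr}(H\Sigma M)/(d\ell_1)$, and define the *noise* $\mathcal N=\|\Sigma^{1/2}(M-\zeta I)H^{1/2}\|_F^2$. Orthogonal projection onto $\Sigma^{1/2}H^{1/2}$ and onto $\Sigma^{1/2}$ gives

$$\frac{\mathcal L_1}{\ell_1}=(1-\zeta)^2+\frac{\mathcal N}{d\ell_1},\qquad\sqrt{\frac{\mathcal L_2}{\ell_2}}\ge\frac{\mathrm{tr}(\Sigma M)}{d\ell_2}. \tag{9}$$

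Thus $d\mathcal A\le\Gamma(M)$, even without (R). If $\mathcal L_1\le p^2\ell_1$, then $|1-\zeta|\le p$ and $\sqrt{\mathcal L_1/\ell_1}-(1-\zeta)\ge\mathcal N/(2pd\ell_1)$. Since $\ell_1\le1$,

$$d\mathcal A\le\Gamma(M)-\mathcal N/(2p). \tag{10}$$

If $\Sigma\succeq\beta I$, set $J=H$ and $M^\sharp=M$. Otherwise set $J=\Sigma$ and $M^\sharp=M^\top$, which is the reversed curriculum and has the same masses. In both cases $\bar J:=\mathrm{tr}(J)/d\ge\beta$, and

$$d\mathcal L_1\ge\beta\|(I-M^\sharp)J^{1/2}\|_F^2,\qquad\mathcal N\ge\beta\|(M^\sharp-\zeta I)J^{1/2}\|_F^2. \tag{11}$$

### A.3 Short curricula and the geometry of the pool

**Lemma 2** (Deleting a small mass)**.** *With probability at least $1-Ce^{-d}$, whenever $M$ has total mass $N$ and $M'$ is obtained from it by deleting mass $\mu$,*

$$|\Gamma(M-M')|\le C\sqrt{\mu\,(1+N\log n/d)}.$$

*In particular, $|\Gamma(M)|\le C\sqrt{d\log n}$ if $N\le d$.*

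*Proof.* Thin $M$ and $M'$ together. If $k$ steps are kept, the pair is specified by $k$ indices with deletion marks, giving at most $(2n)^k$ possibilities. By rotation and (7), all such pairs satisfy

$$|\Gamma(\tilde M-\tilde M')|\le C\|\tilde M-\tilde M'\|_F\sqrt{1+k\log n/d}.$$

Average over the thinning and apply Cauchy–Schwarz, Lemma 1(c) and $\tilde{\mathbb E}k\le N$. For the last claim take $M'=I$. □

**Lemma 3** (Geometry of small sets)**.** *With probability at least $1-Ce^{-d}$, the following hold for every $\delta\le1$ and every $S$ with $|S|\le\delta d$ and $\log n\le\delta d$.*

*(a) For distinct $y_1,\dots,y_k$ in $S$, let $P_j$ project onto the span of $y_1,\dots,y_{j-1}$. Then $\sum_j\|P_jy_j\|^2\le C(\delta|S|+1)$.*

*(b) If $m_i\in[0,1]$ and $\sum_{i\notin S}m_i\le\delta d$, then $\sum_{i\notin S}m_i\|Qu_i\|^2\le C(\delta|S|+\log n)$.*

*(c) $\|Q(J-\bar JI)Q\|_F^2\le C(\delta|S|+1)$.*

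*Proof.* (a) Apply the second bound in (8) successively. A union bound over $n^k$ tuples bounds the sum by $C(k^2+k\log n+d)/d$.

(b) In the same way, any $k$ examples outside $S$ satisfy

$$\sum\|Qu_i\|^2\le C\big(k|S|+(k+|S|)\log n+d\big)/d.$$

The weighted sum is at most the sum of the $\lceil\delta d\rceil$ largest values of $\|Qu_i\|^2$.

(c) Use rotation. In an orthonormal basis of the span of $S$, each entry has mean zero and variance at most $C/d$. The Frobenius norm therefore has mean at most $C|S|/\sqrt d$. It is $C$-Lipschitz, so (7) applies with $h=|S|\log n$. □

### A.4 Deleting all visits to a set

The next lemma places no bound on the mass inside $S$.

**Lemma 4** (Unlimited repetition has bounded effect)**.** *With probability at least $1-e^{-d}$, the following holds for every $S$ with $|S|\le d$ and every curriculum $M$ whose mass outside $S$ is at most $d$. Let $M^\circ$ be obtained by deleting all steps on $S$, and let $w=\sum_{i\notin S}m_i\|Qu_i\|^2$. Then*

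$$|\Gamma(M-M^\circ)|\le C(|S|+w+\log n),\qquad\|M-M^\circ\|_F^2\le C(|S|+w).$$

*Proof.* Thin only the steps outside $S$. This gives

$$\tilde M=K_0(I-v_1v_1^\top)K_1\cdots(I-v_kv_k^\top)K_k,$$

where each $K_t$ is a contraction of the form $QK_tQ+Q^\perp$. Setting every $K_t=I$ gives the thinning of $M^\circ$. Split $v_t=q_t+r_t$ with $q_t=Qv_t$, and put $\tilde w=\sum_t\|q_t\|^2$, so that $\tilde{\mathbb E}\tilde w=w$.

Let $\bar M=\prod_t(I-r_tr_t^\top)$, which does not depend on the $K_t$. We claim that, for every choice of the $K_t$, the matrix $R=Q^\perp\tilde MQ^\perp-Q^\perp\bar M$ satisfies

$$\|R\|_F^2\le\tilde w/\nu,\qquad\text{and}\qquad|\Gamma(R)|\le C(\tilde w+\log n)\ \text{ if }k\le8d. \tag{26}$$

The matrix $\tilde M-Q^\perp\tilde MQ^\perp=Q\tilde M+Q^\perp\tilde MQ$ has nuclear norm and squared Frobenius norm at most $2|S|$. Applying (26) to both thinnings and averaging therefore proves the lemma. The event $k>8d$ contributes at most $Cd\,2^{-8d}$ to the steering.

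*Step 1: an exact representation.* Let $\tilde M_{<t}$ be the product up to and including $K_{t-1}$. Define

$$X_t=Q^\perp\tilde M_{<t}Q,\qquad Y_t=Q^\perp\tilde M_{<t}Q^\perp,\qquad a_t=Y_tr_t,\qquad b_t=X_tq_t.$$

Then $X_1=0$, $Y_1=Q^\perp$, and

$$X_{t+1}=\big[X_t(I-q_tq_t^\top)-a_tq_t^\top\big]K_t,\qquad Y_{t+1}=Y_t(I-r_tr_t^\top)-b_tr_t^\top.$$

Solving the first recursion gives $b_t=-\sum_{j<t}\kappa_{jt}a_j$, where

$$\kappa_{jt}=q_j^\top K_j(I-q_{j+1}q_{j+1}^\top)K_{j+1}\cdots(I-q_{t-1}q_{t-1}^\top)K_{t-1}\,q_t$$

for $j<t$, and $\kappa_{jt}=0$ otherwise. Let $\mathsf A,\mathsf B,\bar{\mathsf A},\mathsf Z$ have columns $a_t$, $b_t$, $\bar M_{<t}r_t$ and $\bar M_{>t}^\top r_t$ respectively. Solving the second recursion gives

$$R=-\mathsf B\mathsf Z^\top=\mathsf A\kappa\mathsf Z^\top.$$

*Step 2: replacing $\mathsf A$ by $\bar{\mathsf A}$.* Since $X_t$ is a contraction, $\|\mathsf B\|_F^2\le\tilde w$. Lemma 1(a) gives $\|\bar{\mathsf A}\|,\|\mathsf Z\|\le\nu^{-1/2}$, which proves the first part of (26).

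Lemma 1(a) also gives $\sum_t\kappa_{jt}^2\le\|q_j\|^2/\nu$, so $\|\kappa\|_F^2\le\tilde w/\nu$. Lemma 1(b), applied to $Y_t-Q^\perp\bar M_{<t}$, gives $\|\mathsf A-\bar{\mathsf A}\|_F^2\le9\tilde w/\nu^2$. Hence

$$|\Gamma((\mathsf A-\bar{\mathsf A})\kappa\mathsf Z^\top)|\le\|T\|\,\|\mathsf A-\bar{\mathsf A}\|_F\,\|\kappa\|_F\,\|\mathsf Z\|\le C\tilde w.$$

*Step 3: dyadic structure of $\kappa$.* Each pair $j<t$ lies in the left and right halves $\mathcal I,\mathcal I'$ of exactly one dyadic interval. Cut the product defining $\kappa_{jt}$ at the midpoint of that interval. This factors the block $\kappa_{\mathcal I\mathcal I'}$ into a matrix whose rows have norms at most $\|q_j\|$ and a matrix whose columns have norms at most $\|q_t\|$. Consequently

$$\|\kappa_{\mathcal I\mathcal I'}\|_*\le\tfrac12\sum_{t\in\mathcal I\cup\mathcal I'}\|q_t\|^2.$$

At each dyadic level, these nuclear norms sum to at most $\tilde w/2$.

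Let $\mathcal K$ be the set of strictly upper triangular matrices with this last property and with squared Frobenius norm at most $\tilde w/\nu$. It contains $\kappa$. Neither $\mathcal K$, $\bar{\mathsf A}$ nor $\mathsf Z$ depends on the $K_t$.

*Step 4: a uniform bound.* Fix $S$ and the $k\le8d$ outside indices. Consider

$$F=\sup_{\kappa\in\mathcal K}|\Gamma(\bar{\mathsf A}\kappa\mathsf Z^\top)|$$

as a function of the rotation $U$. Duality between the nuclear and operator norms gives

$$F\le\frac{\tilde w}2\sum_{\text{levels}}\ \max_{\mathcal I,\mathcal I'}\|\mathsf Z_{\mathcal I'}^\top T\bar{\mathsf A}_{\mathcal I}\|.$$

For fixed unit vectors $x,y$, the quantity $y^\top\mathsf Z_{\mathcal I'}^\top T\bar{\mathsf A}_{\mathcal I}x$ has mean zero and is $C$-Lipschitz in $U$. At the level where the halves have length $h$, take $\frac14$-nets of size at most $9^h$ for $x$ and $y$. The expected maximum at that level is then at most $C\sqrt{(h+\log k)/d}$. Summing over $h=1,2,4,\ldots<k$ gives $\mathbb EF\le C\tilde w$.

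Finally, $F$ is $C\sqrt{\tilde w}$-Lipschitz, and there are at most $(n+1)^{9d}$ choices of $S$ and the indices. By (7), simultaneously for all of them,

$$F\le C\tilde w+C\sqrt{\tilde w\log n}\le C(\tilde w+\log n).$$

Together with Step 2, this proves (26). □

### A.5 The cost of repetition

**Lemma 5** (First visits)**.** *Suppose all steps of $\tilde M$ have size $\bar\omega$, and $|S|\le d$. Let $y_1,\dots,y_k$ be the members of $S$ that occur, in order of first visit. Let $\tilde w$ be the sum of $\|Qv_t\|^2$ over the steps outside $S$. With $P_j$ as in Lemma 3,*

$$|S|-\|Q\tilde M\|_F^2\ge\frac\nu2\Big(k-\sum_j\|P_jy_j\|^2\Big)-\tilde w.$$

*Proof.* Apply Gram–Schmidt to the $y_j$, obtaining $e_j$, and extend these to an orthonormal basis of the span of $S$. Let $z_j^\top=e_j^\top\tilde M_{<t_j}$, where $t_j$ is the first visit to $y_j$. All earlier steps on $S$ are orthogonal to $e_j$, so Lemma 1(c) gives $\sum_j\|z_j-e_j\|^2\le\tilde w/\nu$.

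Step $t_j$ reduces the squared norm of this row by at least

$$\nu\langle z_j,y_j\rangle^2\ge\tfrac\nu2\langle e_j,y_j\rangle^2-\nu\|z_j-e_j\|^2.$$

No step increases the norm of any row. Sum over $j$, using $\langle e_j,y_j\rangle^2=1-\|P_jy_j\|^2$. □

Fix $m_0=\nu/100$. Call example $i$ *heavy* if $m_i\ge m_0$, and define the *load* of a curriculum as $\sum_i\min(m_i,m_0)$.

**Lemma 6** (Heavy examples create noise)**.** *There are constants $0<\delta'<\delta\le m_0$ such that, on the event of Lemma 3 and for $\log n\le\delta'd$, every curriculum satisfies the following.*

*(a) Suppose the load is at most $\delta d$ and $|1-\zeta|\le\delta'$. Let $S$ be the heavy set and $w$ be as in Lemma 4. Then*

$$|S|+w\le C\big(\|(M-\zeta I)J^{1/2}\|_F^2+\log n\big).$$

*(b) If the load exceeds $\delta d$, then $\|(I-M)J^{1/2}\|_F^2\ge\delta'd$.*

*Proof.* We choose $\delta$ small, and then $\delta'$ small relative to $\delta$. Since $\delta'd\ge\log2$, we may assume that $\delta d$ is large. We apply Lemma 3 with parameter $\delta_1=4\delta/m_0$.

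(a) Here $|S|\le\delta_1d$, and the mass outside $S$ is at most $\delta d$. All three quantities in Lemma 3, including $w$, are at most $\epsilon:=C(\delta_1|S|+\log n)$.

After thinning, each heavy example occurs with probability at least $\pi=1-e^{-m_0/2}$. Lemma 5 and Jensen's inequality give

$$\|QM\|_F^2\le(1-\nu\pi/2)|S|+2\epsilon.$$

Next, write $q_t=Qv_t$ and $r_t=Q^\perp v_t$ for the steps of $M$. The matrix $QM_{<t}Q^\perp$ is unchanged by steps on $S$. On the other steps it follows the recursion of Lemma 1(b), with vectors $r_t$ and inputs $QM_{<t}q_t$. Thus $\|QMQ^\perp\|_F^2\le w/\nu$. Combining these estimates,

$$\begin{aligned}\|(M-\zeta I)J^{1/2}\|_F&\ge\|Q(M-\zeta I)JQ\|_F\\&\ge\bar J\|Q(M-\zeta I)Q\|_F-3\|Q(J-\bar JI)Q\|_F-\|QMQ^\perp\|_F\\&\ge\beta\big(\zeta-1+\nu\pi/4\big)\sqrt{|S|}-C\sqrt\epsilon.\end{aligned}$$

For $\delta'\le\nu\pi/8$ and small $\delta$, the right side is at least $c\sqrt{|S|}-C\sqrt{\log n}$. Since $w\le\epsilon$, this proves (a).

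(b) Let $M'$ be the shortest final segment of $M$ with load above $\delta d$. Its load is at most $\delta d+1$. Thin it to obtain $\tilde M$. Let $k$ be the number of distinct examples kept, and let $Q$ project onto their span.

The count $k$ is a sum of independent indicators, with mean between $\delta d/3$ and $(\delta d+1)/m_0$. By Chebyshev's inequality, $\delta d/6\le k\le\delta_1d$ with probability at least $\frac12$.

The matrix $D=I-\tilde M^\top\tilde M$ satisfies $0\preceq D\preceq Q$ and $\mathrm{tr}\,D=k-\|Q\tilde M\|_F^2$. On the event above, Lemma 5 with $\tilde w=0$ and Lemma 3 give

$$\mathrm{tr}(DJ)\ge\beta\,\mathrm{tr}\,D-\sqrt k\,\|Q(J-\bar JI)Q\|_F\ge\beta\nu k/4.$$

Off that event, $\mathrm{tr}(DJ)\ge0$. The steps preceding $M'$ form a contraction, so Jensen's inequality gives

$$\|MJ^{1/2}\|_F^2\le\|M'J^{1/2}\|_F^2\le\mathrm{tr}\,J-\beta\nu\delta d/48.$$

By the triangle inequality, $\|(I-M)J^{1/2}\|_F\ge\beta\nu\delta\sqrt d/96$. □

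### A.6 Proof of Theorem 1(i)

Since $\mathcal A\le1$, we may assume $\log n\le\delta'd$. Work on the events of Lemmas 2–4. Take $p_0\le\delta'$ with $p_0^2<\beta\delta'$, and let $\mathcal L_1\le p^2\ell_1$ with $0<p\le p_0$.

By (11) and Lemma 6(b) applied to $M^\sharp$, the load is at most $\delta d$. Let $S$ be the heavy set. Then (11) and Lemma 6(a) give

$$|S|+w\le C(\mathcal N+\log n). \tag{27}$$

Lemma 4 now yields $\Gamma(M)\le\Gamma(M^\circ)+C_1(\mathcal N+\log n)$. Decrease $p_0$ so that $p_0\le1/(4C_1)$. By (10),

$$d\mathcal A\le\Gamma(M^\circ)+C_1\log n-\mathcal N/(4p). \tag{28}$$

The curriculum $M^\circ$ has total mass at most $\delta d$, so $\Gamma(M^\circ)\le C\sqrt{d\log n}$ by Lemma 2. □

## B The sharp constant

Throughout this appendix, $d,n\to\infty$ and $\log n=o(d)$. The $o(\cdot)$ terms are uniform over curricula, on events whose probability tends to one. Put $b_n=2\|T_{\rm sym}\|_F\sqrt{\log n}/d$.

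### B.1 Small noise forces diffuse training

**Lemma 7.** *With probability tending to one, every curriculum with all $m_i\le m_0$ and total mass $N\le m_0d$ satisfies, for every $\zeta\in[0,2]$,*

$$\|(M-\zeta I)J^{1/2}\|_F^2\ge\frac\beta4\sum_im_i^2-o(d).$$

*Proof.* First fix the indices and step sizes, and average over the pool. By rotation invariance, $\mathbb E[M\mid u_i]-\mathbb EM=\chi_i(u_iu_i^\top-I/d)$ for a constant $\chi_i$. These terms are orthogonal for different $i$, so

$$\mathbb E\|(M-\zeta I)J^{1/2}\|_F^2=\bar J\,\mathbb E\|M-\zeta I\|_F^2\ge\beta(1-1/d)\sum_i\chi_i^2.$$

Write $u=u_i$, and let $M'$ omit the steps on $i$. Then $M'$ is independent of $u$, and $M-M'=-\sum_{t:i_t=i}\omega_tM_{<t}uu^\top M'_{>t}$. Hence

$$\begin{aligned}(1-1/d)\chi_i&=\mathbb E\big[u^\top Mu-\mathrm{tr}(M)/d\big]\\&=-\sum_{t:i_t=i}\omega_t\,\mathbb E\big[(u^\top M_{<t}u)(u^\top M'_{>t}u)-u^\top M'_{>t}M_{<t}u/d\big].\end{aligned}$$

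By Lemma 1(c), each of the two factors has the form $1-e$, with $e\ge0$ and $\mathbb Ee^2\le(m_i+N/d)/\nu\le0.02$. Each expectation in the sum is therefore at least $1-2\sqrt{0.02}-1/d\ge\frac12$. This proves the inequality in expectation, without the error term.

To make it uniform, put $K=\lceil\sqrt{d/\log n}\rceil$. Thin $M$ and delete every example kept more than $K$ times. If more than $8d$ steps remain, replace the result by $I$. Call the outcome $\hat M$.

By Markov's inequality, the expected mass of the examples deleted is at most $N/K$. Lemma 1(c) gives $\|M-\tilde{\mathbb E}\hat M\|_F^2\le Cd/K$ for every pool. Replacing $M$ by $\tilde{\mathbb E}\hat M$ thus changes both the squared norm in the statement and its mean over pools by $o(d)$.

After this replacement, the squared norm is a combination, with bounded coefficients, of averages of traces $\mathrm{tr}(\hat M_1J\hat M_2^\top)$. Here $\hat M_1$ and $\hat M_2$ are possibly empty curricula with at most $8d$ steps of size $\bar\omega$, using each example at most $K$ times. Each trace is $C\sqrt{Kd}$-Lipschitz by Lemma 1(d), and there are at most $(n+1)^{16d}$ of them. By (7), all lie within $C\sqrt{Kd\log n}=o(d)$ of their means. □

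### B.2 Small steps on distinct examples

**Lemma 8.** *Fix $\theta\in(0,1)$. With probability tending to one, every product $\Pi$ of $k\le2d/\theta$ steps of size $\theta$ on distinct examples satisfies, with $\tau'=\theta k/d$,*

$$\|\Pi-e^{-\tau'}I\|_F^2\le C\theta d,\qquad\Gamma(\Pi)\le\tau'e^{-\tau'}d\,b_n+C\sqrt{\theta d\log n}.$$

*The constant $C$ does not depend on $\theta$.*

*Proof.* Fix the tuple and label it $u_1,\dots,u_k$. Let $\Pi_j$ be the product of the first $j$ steps, $\varrho=1-\theta/d$, and $D_j=\Pi_j-\varrho^jI$. Then

$$D_j=\varrho D_{j-1}-\theta\,\Pi_{j-1}(u_ju_j^\top-I/d).$$

The last term has conditional mean zero and Frobenius norm at most $\theta$, so $\mathbb E\|D_j\|_F^2\le\theta^2j\le2\theta d$. By Lemma 1(d) and (7), $\|D_j\|_F\le\sqrt{2\theta d}+C\sqrt{\log n}$ for all tuples. Since $\varrho^k=e^{-\tau'}+O(1/d)$, this proves the first claim.

Unrolling the recursion gives

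$$\Gamma(\Pi)=\theta\varrho^{k-1}\sum_j\sigma_*(u_j)+\theta\sum_j\varrho^{k-j}\Big[u_j^\top TD_{j-1}u_j-\tfrac1d\mathrm{tr}(TD_{j-1})\Big].$$

The first bound in (8) implies

$$\Pr\Big(\sigma_*(u)>\tfrac2d\big(\|T_{\rm sym}\|_F\sqrt y+\|T\|y\big)\Big)\le e^{-y}.$$

Taking $y=\log n+\sqrt{\log n}$ shows that $\max_i\sigma_*(u_i)\le b_n+o(\sqrt{\log n/d})$. This bounds the first sum.

The second sum is a martingale. Stop it if $\|D_{j-1}\|_F^2$ exceeds $C\theta d$, which does not happen on the event already established. By (8) with $\lambda=\sqrt{d\log n/\theta}=o(d)$, its log moment generating function is at most $Ck\log n$. A Chernoff bound and a union over at most $(n+1)^{2d/\theta}$ tuples bound it by $C\sqrt{d\log n/\theta}$. Multiplying by $\theta$ completes the proof. □

### B.3 The upper bound in Theorem 1(ii)

It suffices to consider curricula with $\mathcal L_1\le p^2\ell_1$ and $\mathcal A\ge0$. For these, (28) gives $\mathcal N=O(\sqrt{d\log n})=o(d)$. By (27) and Lemma 4, $\|M-M^\circ\|_F^2=o(d)$. Then (11) and Lemma 7, applied to $(M^\circ)^\sharp$, give $\sum_{i\notin S}m_i^2=o(d)$.

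Fix $\theta\in(0,1)$, and delete from $M^\circ$ all examples with $m_i>\theta^2$. Their total mass is $o(d)$. By Lemmas 1(c) and 2, this changes the matrix by $o(\sqrt d)$ in Frobenius norm and its steering by $o(\sqrt{d\log n})$. Let $\tau d\le\delta d$ be the remaining mass.

Thin the remaining curriculum with step size $\theta$. Then keep only the first visit to each example, obtaining a product $\Pi$ as in Lemma 8. The expected mass of the deleted repeat visits is at most $\theta\sum_i(m_i/\theta)^2\le\theta d$, where the sum runs over the remaining examples.

Apply Lemmas 1(c) and 2 to each thinning and use Cauchy–Schwarz. On average, deleting the repeats changes the matrix by at most $C\sqrt{\theta d}$ and its steering by at most $C\sqrt{\theta d\log n}$. Moreover, $\tilde{\mathbb E}|\tau'-\tau|\le\theta+o(1)$, and the event $k>2d/\theta$ has exponentially small probability. Averaging Lemma 8 therefore gives

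$$\Gamma(M^\circ)\le\tau e^{-\tau}d\,b_n+\big(C\sqrt\theta+o(1)\big)\sqrt{d\log n},\qquad\|M-e^{-\tau}I\|_F\le\big(C\sqrt\theta+o(1)\big)\sqrt d.$$

The second bound and $\mathcal L_1\le p^2\ell_1$ imply $1-e^{-\tau}\le p+C\sqrt\theta+o(1)$. Now $\tau e^{-\tau}=\psi(1-e^{-\tau})$, and $\psi$ is increasing and $1$-Lipschitz on $[0,\frac12]$. By (28),

$$\mathcal A\le\psi(p)\,b_n+\big(C\sqrt\theta+o(1)\big)\sqrt{\log n/d}.$$

Letting $\theta\to0$ after $d\to\infty$ proves the upper bound. The lower bound follows from Proposition 1, since $\log(n/d^4)\sim\log n$ and gradient flow is a limit of curricula. □

### B.4 Proof of Proposition 1

Constants here may also depend on $p$. If $\|T_{\rm sym}\|_F=o(\sqrt d)$, training for time zero suffices. Passing to subsequences, assume that $\|T_{\rm sym}\|_F/\sqrt d$ is bounded below. Fix $\varepsilon\in(0,p)$, put $y=\log(n/d^4)$, and use the threshold

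$$b=2(1-\varepsilon)\|T_{\rm sym}\|_F\sqrt y/d.$$

**Enough examples pass.** For a standard Gaussian $\xi$, let $X=\xi^\top T_{\rm sym}\xi/(\|T_{\rm sym}\|_F\sqrt y)$. Because $y\to\infty$ and $y=o(d)$, diagonalizing gives $y^{-1}\log\mathbb Ee^{ytX}\to t^2$ for every real $t$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) then gives $\Pr(X>x)=e^{-(x^2/4+o(1))y}$ for $x>0$.

Take $x=2-\varepsilon$. The event $\|\xi\|^2>d(1-\varepsilon/2)/(1-\varepsilon)$ has probability $e^{-\Omega(d)}$, which is negligible in comparison. Hence $\Pr(\sigma_*>b)\ge e^{-y}$ for large $d$. With probability tending to one, the number $k$ of examples that pass is at least $d^4/2$.

**Their covariance is nearly isotropic.** Let $\hat C=(d/k)\sum u_iu_i^\top$, summed over those examples, and write its mean as $I+\Delta$. Then $\mathrm{tr}(T\Delta)\ge db$. Since $\mathbb E[\|\hat C-I-\Delta\|_F^2\mid k]\le d^2/k$, Markov's inequality gives $\|\hat C-I-\Delta\|_F\le d^{-1/2}$ with probability tending to one.

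Let $\delta_j\ge-1$ be the eigenvalues of $\Delta$, and let $\Xi=\sum_j\min(\delta_j^2,|\delta_j|)$. Clip the eigenvalues of $\Delta$ to $[-1,1]$, and let $Y$ be the traceless part of the result. Then

$$\|Y\|\le2,\qquad\|Y\|_F^2\le\Xi,\qquad\Xi=d\,\mathbb E[u^\top Yu\mid\sigma_*>b].$$

The conditioning event has probability at least $1/n$. Jensen's inequality and (8) with $\lambda=d/8$ give $\Xi/8\le\log n+\Xi/32$. Thus $\Xi\le11\log n$.

**Gradient flow attains the bound.** Take $M=e^{-\tau\hat C}$ with $1-e^{-\tau}=p-\varepsilon$. The matrix exponential $X\mapsto e^{-\tau X}$ is $\tau$-Lipschitz in Frobenius norm on positive semidefinite matrices. Expanding each eigenvalue of $e^{-\tau\Delta}$ therefore gives

$$\|M-e^{-\tau}(I-\tau\Delta)\|_*\le C\log n,\qquad\|M-e^{-\tau}I\|_F^2\le C\log n.$$

The second bound implies $\mathcal L_1/\ell_1\to(p-\varepsilon)^2$. It also shows that the components orthogonal to the two projections used in (9) have squared norm $O(\log n)$. Consequently

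$$\mathcal A=\Gamma(M)/d-O(\log n/d)\ge\tau e^{-\tau}b-O(\log n/d).$$

Since $\tau e^{-\tau}=\psi(p-\varepsilon)$, letting $\varepsilon\to0$ slowly completes the proof. □

## C Reweighting and the stability limit

### C.1 Proof of Proposition 2

(a) The minimizer has $M=(I+X^\top X)^{-1}$, where $X$ has rows $\sqrt{w_i/(\gamma\lambda)}\,\boldsymbol s_i^\top$. We use a known determinantal identity (Mutný et al., 2020), which we derive briefly. Expanding in principal minors gives

$$\det(I+X^\top X)=\sum_S\det(X_SX_S^\top).$$

Appending a row $z^\top$ increases the left side by $\det(I+X^\top X)\,z^\top Mz$. It increases the right side by $\sum_S\det(X_SX_S^\top)\,z^\top Q_S^\perp z$. Thus $M$ is a convex combination of projectors $Q_S^\perp$ with $|S|\le d$.

There are at most $(en/d)^d$ such sets. Rotation and (7), with Lipschitz constant $2\|T\|_F$, give $|\Gamma(Q_S^\perp)|\le C\|T\|_F\sqrt{\log(en/d)}$ for all of them. The claim follows from $d\mathcal A\le\Gamma(M)$.

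(b) Thin with step size $2$. Each resulting product of $k$ steps has norm at most one, and there are $n^k$ of them. By (7), all satisfy $|\Gamma(\tilde M)|\le C\|T\|_F\sqrt{1+k\log n/d}$. Average over the thinning, using $\tilde{\mathbb E}k\le N$. □

### C.2 Proof of Proposition 3

Steps with $\omega=2$ are reflections, and we follow a classical argument on generating the orthogonal group (cf. Eaton & Perlman, 1977). Almost surely, the reflections in $u_i$ and $u_j$ compose to a rotation of their plane by an irrational multiple of $\pi$. The Lie algebra of the closed group generated by the reflections therefore contains every $u_iu_j^\top-u_ju_i^\top$. These matrices span all antisymmetric matrices. The group also contains a reflection, so it is $O(d)$.

Conjugating a single step now gives $I-\omega vv^\top$ for every unit vector $v$ and every $\omega\in[0,2]$. Products of these include every matrix between $0$ and $I$ in the semidefinite order. The polar decomposition then gives every contraction. □
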